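# Two Episodes or Infinitely Many: Model-based Bootstrap for Long-Horizon Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline data often consist of a few long episodes from an environment that changes at every step. No transition probability can then be estimated consistently, and existing guarantees for the model-based bootstrap do not apply. We determine exactly when this bootstrap nevertheless recovers the error distribution of the Monte Carlo value estimate from a fixed number of episodes. We allow arbitrary sequences of time-inhomogeneous tabular Markov decision processes (MDPs), subject only to an exponential moment bound on the standardized return. After a degrees-of-freedom correction, the bootstrap is consistent for some fixed number of episodes if and only if it is consistent for two. This happens if and only if the return is asymptotically normal, no step dominates its variance, and two independent episodes meet in every period that carries a positive share of the variance. For bounded state spaces the procedure cannot be improved: when it fails with two episodes, no method is locally uniformly consistent with any fixed number. In uniformly mixing MDPs with $n$ episodes and horizon $H$, its variance estimate has relative mean squared error $O(1/(nH))$, against order $1/n$ for episode resampling.

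*Keywords*: Bootstrap, inhomogeneous Markov chain, long horizon, policy evaluation, Rao–Blackwellization, variance estimation.

## 1 Introduction

In reinforcement learning (RL), an estimated policy value is of little use without a measure of its error. The usual source of such a measure is variation across many independent episodes. In some applications episodes are the scarce resource. A platform may have run a policy in two comparable markets for a year, under demand that changed every day. There are many transitions, but only two from each transition kernel.

Bootstrap theory for policy evaluation has so far required many observations per kernel. Hao et al. (2021) proved that the bootstrap by episodes (BE) is consistent as the number of episodes grows. Wang, Li, Wu and Jing (2026) proposed a model-based bootstrap (MB) for time-inhomogeneous MDPs, which regenerates trajectories from the empirical model. They proved consistency for a fixed MDP as $n\to\infty$, and found in simulations that MB estimates variances better than BE in small samples. For time-homogeneous kernels, Su, Banerjee and Klabjan (2026) treated one long trajectory or many short ones, and Bouzebda and Trevezas (2026) characterized bootstrap validity on countable state spaces. In all these model-based results the fitted transition probabilities converge. For a single nonstationary trajectory, Johari, Peng and Xing (2025) obtained a consistent variance estimator under uniform mixing and a further mean-stability condition.

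The closest precedent for inference without a consistent model comes from survey sampling. An MDP with one state is a stratified population whose strata are the steps. Two units per stratum then support half-sample variance estimation (McCarthy, 1969) and a rescaled bootstrap (Bickel and Freedman, 1984; Rao and Wu, 1988). These results rely on independence across strata. Necessary conditions for bootstrapping an i.i.d. mean with $n\to\infty$ are due to Giné and Zinn (1989) and Mammen (1992). Beran (1997) connected bootstrap consistency with invariance of the limit law under local alternatives, an idea we also use.

We ask how few episodes the procedure of Wang et al. (2026) needs. Whenever two episodes occupy the same state at the same step, a regenerated trajectory can switch between them. Two long episodes can therefore generate exponentially many trajectories. The question is whether these have the right distribution. We prove three results.

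1. MB is consistent for some fixed $n\ge2$ if and only if it is consistent uniformly over all $n\geq 2$. We give an equivalent condition on the MDP. The state space may grow, and no mixing or coverage assumption is imposed.
2. We characterize the MDPs whose return variance is asymptotically unchanged under local alternatives. For bounded state spaces this yields a dichotomy: either MB succeeds with two episodes, or no procedure succeeds locally uniformly with a fixed number.
3. In uniformly mixing MDPs, MB reduces the mean squared error of the BE variance estimate by a factor of order at least $H$.

Section 2 gives the setting, Section 3 the general theory, and Section 4 its consequences in specific environments. Section 5 concludes. The Appendix contains the proofs.

## 2 Preliminaries

Consider a time-inhomogeneous MDP with finite state space $\mathcal S$, finite action space $\mathcal A$ and horizon $H$, run under a policy $\pi$. Rewards are real, bounded and possibly random. Write $z_h=(s_h,a_h,r_h,s_{h+1})$, and let $\mathbb P$ be the law of an episode $\xi=(z_0,\dots,z_{H-1})$. We take $s_0$ to be fixed. A random initial state is accommodated by adding a preliminary step with zero reward.

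Call an episode law *Markov* if the conditional law of $z_h$ given the past depends only on $(h,s_h)$. These are exactly the laws generated by an MDP and a policy. Let $V_h$ be the value function, with $V_H=0$, and set
$$G=\sum_{h<H}r_h,\qquad v=\mathbb EG,\qquad \sigma^2=\operatorname{Var}G>0,\qquad Z=(G-v)/\sigma .$$

We study a sequence of such problems and suppress its index. All limits are taken along this sequence. The spaces, horizon, kernels, rewards and policy may vary arbitrarily, subject to one standing assumption.

**Assumption 2.1 (Tails).** For some $\theta>0$, $\limsup \mathbb Ee^{\theta|Z|}<\infty$.

**Goal.** The dataset $\mathcal D$ consists of $n\ge2$ independent episodes from $\mathbb P$, with returns $G_1,\dots,G_n$. The Monte Carlo (MC) estimate of $v$ is their mean $\bar G$. Without requiring $n$ to grow, we wish to estimate

- the distribution of $\bar G-v$, with Kolmogorov error tending to zero in probability, and
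- the variance $\sigma^2$, with relative error tending to zero in probability.

**Variance clock.** The standardized temporal-difference errors
$$\Delta_h=\{r_h+V_{h+1}(s_{h+1})-V_h(s_h)\}/\sigma$$
are martingale differences with sum $Z$. Hence $t_h=\sum_{j<h}\mathbb E\Delta_j^2$ increases from $t_0=0$ to $t_H=1$. The difference $t_k-t_h$ is the share of the variance generated in the window $[h,k]$.

For such a window, with superscripts denoting independent episodes, define
$$\nu(h,k)=\mathbb P\big(s_j^{(1)}\ne s_j^{(2)}\text{ for all }h\le j\le k\big),$$
$$\alpha(h,k)=\sup_{0\le f\le1}\mathbb E\big|\mathbb E[f(s_k)\mid s_h]-\mathbb Ef(s_k)\big| .$$
Our characterizations use the following conditions.

- **(C1) Gaussian return.** $Z\Rightarrow N(0,1)$ and $\max_h\mathbb E\Delta_h^2\to0$.
- **(C2) Meeting.** For each $\tau\in(0,1)$, $\max\{\nu(h,k):t_k-t_h\ge\tau\}\to0$.
- **(C3) Forgetting.** For each $\tau\in(0,1)$, $\max\{\alpha(h,k):t_k-t_h\ge\tau\}\to0$.

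## 3 Model-based Bootstrap with Few Episodes

### 3.1 The procedure

We use the estimated-behavior version of MB from Wang et al. (2026), in which the policy, transitions and reward distributions are all empirical. A regenerated trajectory $\xi^*$ starts at $s_0$. At step $h$ it chooses uniformly among the observed step-$h$ transitions that leave its current state. Such a transition always exists. For deterministic $\pi$, this coincides with their on-policy regeneration scheme.

Let $G^*$ be the return of $\xi^*$. Let $\mathbb P^*$, $\mathbb E^*$ and $\operatorname{Var}^*$ be conditional on $\mathcal D$. We make one change, borrowed from stratified sampling: each bootstrap dataset has $n-1$ independent trajectories instead of $n$. Define
$$\varepsilon^*=\frac1{n-1}\sum_{j=1}^{n-1}G_j^*-\bar G,\qquad 
\rho_n=\sup_x\big|\mathbb P^*(\varepsilon^*\le x)-\mathbb P(\bar G-v\le x)\big| .$$
The correspondingly corrected MB and BE estimates of $\sigma^2$ are
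$$\hat\sigma_n^2=\frac n{n-1}\operatorname{Var}^*G^*,\qquad 
\hat\sigma^2_{\rm BE}=\frac1{n-1}\sum_{i=1}^n(G_i-\bar G)^2 .$$

Let $\mathcal T$ be the $\sigma$-field generated by the $H$ multisets $\{z_h^{(1)},\dots,z_h^{(n)}\}$. It records the transitions without their episode labels.

**Lemma 3.1 (Regeneration as conditioning).** For every MDP and every $n\ge2$:

1. The law of $\xi^*$ given $\mathcal D$ equals the law of $\xi^{(1)}$ given $\mathcal T$. In particular, $\mathbb E^*G^*=\bar G$.
2. $\hat\sigma_n^2=\mathbb E[\hat\sigma_{\rm BE}^2\mid\mathcal T]$. Thus $\hat\sigma_n^2$ is unbiased, and its risk is at most that of $\hat\sigma^2_{\rm BE}$ under every convex loss.
3. $\operatorname{Var}\hat\sigma_n^2\le\operatorname{Var}\hat\sigma_2^2/\lfloor n/2\rfloor$.

**Remark 3.1.** Conditioning on transition counts goes back to Whittle (1955). Grünewälder and Obermayer (2011) applied it to value estimation, and Sussex et al. (2018) and Wang, Li and Wu (2024) used stitched trajectories for point estimation. Lemma 3.1 is the form of this principle that we need. Its first part fails in general when transitions are pooled across steps (Bouzebda and Trevezas, 2026).

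### 3.2 Necessary and sufficient conditions

**Theorem 3.1 (Validity with a fixed number of episodes).** Under Assumption 2.1, the following statements are equivalent.

1. For some fixed $n\ge2$, $\hat\sigma_n^2/\sigma^2\xrightarrow{p}1$.
2. For some fixed $n\ge2$, $\rho_n\xrightarrow{p}0$.
3. $\sup_{n\ge2}\mathbb E\rho_n\to0$ and $\sup_{n\ge2}\mathbb E(\hat\sigma_n^2/\sigma^2-1)^2\to0$.
4. Conditions (C1) and (C2) hold.

**Remark 3.2.** If MB is consistent with a thousand episodes, it is therefore consistent with two, although each fitted kernel then rests on two observations. Also, statement 1 concerns only a second moment, yet it forces a central limit theorem for the return and consistency of the entire bootstrap distribution.

### 3.3 Optimality among all procedures

A lower bound must involve more than one model, since a constant estimator is exact at a single model. For $K\ge1$, let
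$$\mathcal N_K=\{\mathbb Q\text{ Markov}:\ \mathbb Q\ll\mathbb P,\ \mathbb E(d\mathbb Q/d\mathbb P)^2\le K\}.$$
These alternatives have the same state space and introduce no new transitions or reward values. If $\pi$ is deterministic, they also have the same policy. A randomized policy is treated as part of the unknown model.

Call an estimator based on $n$ episodes *locally uniformly consistent* if, for every $K$ and every sequence $\mathbb Q\in\mathcal N_K$, it is consistent when both the data and the estimand come from $\mathbb Q$. The estimator may be designed with full knowledge of $\mathbb P$. Call the variance *stable* if
$$\epsilon_K:=\sup_{\mathbb Q\in\mathcal N_K}\big|\operatorname{Var}_{\mathbb Q}(G)/\sigma^2-1\big|\to0\quad\text{for every }K.$$

**Theorem 3.2 (Limits of arbitrary procedures).** Let Assumption 2.1 hold.

1. If, for some fixed $n$, the variance or the error distribution has a locally uniformly consistent estimator, then the variance is stable.
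2. The variance is stable if and only if (C1) and (C3) hold.

Thus every procedure needs the process to forget its past, while MB needs episodes to meet. With boundedly many states the two requirements agree.

**Corollary 3.1 (Two episodes or infinitely many).** Let Assumption 2.1 hold and let $|\mathcal S|$ be bounded. Exactly one of the following is true.

1. For every $n\ge2$, MB is locally uniformly consistent for both the variance and the error distribution.
2. For every fixed $n$, neither quantity has a locally uniformly consistent estimator.

The first case occurs if and only if (C1) and (C3) hold.

### 3.4 Policy evaluation inference

The resulting inference needs no block length, bandwidth or estimate of a mixing time.

- **Confidence interval.** With $q_p$ the conditional $p$-quantile of $\varepsilon^*$, use $\mathrm{CI}(\delta)=[\bar G-q_{1-\delta/2},\ \bar G-q_{\delta/2}]$.
- **Variance estimation.** Estimate $\operatorname{Var}\bar G$ by $\operatorname{Var}^*\varepsilon^*=\hat\sigma_n^2/n$.

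**Corollary 3.2 (Coverage and length).** Under Assumption 2.1, (C1) and (C2), for any fixed or varying $n\ge2$,
$$\mathbb P(v\in\mathrm{CI}(\delta))\to1-\delta,\qquad 
\frac{\text{length of }\mathrm{CI}(\delta)}{2\Phi^{-1}(1-\delta/2)\,\sigma/\sqrt n}\xrightarrow{p}1 .$$
If $n$ is fixed and $n$ trajectories are regenerated instead of $n-1$, the coverage tends to $2\Phi\big(\sqrt{1-1/n}\,\Phi^{-1}(1-\delta/2)\big)-1$.

**Remark 3.3.** Take $n=2$ and nominal level $0.95$. The corrected interval has limiting coverage $0.95$ and the length of an interval built with known $\sigma$. Without the correction, the limiting coverage is about $0.83$. The BE interval runs from the smaller return to the larger and has limiting coverage $0.5$. Student's interval has correct coverage, but is about $5.2$ times as long on average.

## 4 Illustrative Environments

### 4.1 Mixing environments

**Theorem 4.1 (Validity and accuracy under mixing).** Let $|\mathcal S|$ be bounded and let rewards lie in $[0,1]$. Suppose that, at every step, any two rows of the state transition matrix under $\pi$ are within total variation distance $1-\gamma$. Here $\gamma>0$ may vary along the sequence.

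1. If $\gamma\sigma\to\infty$, then Assumption 2.1 and (C1)–(C3) hold.
2. If $\gamma$ is fixed, $H\to\infty$ and $\sigma^2\ge cH$ for a constant $c>0$, then uniformly in $n\ge2$,
$$\mathbb E\Big(\frac{\hat\sigma_n^2}{\sigma^2}-1\Big)^2\le\frac{C(\gamma,c,|\mathcal S|)}{nH},\qquad 
\mathbb E\Big(\frac{\hat\sigma_{\rm BE}^2}{\sigma^2}-1\Big)^2=\frac{2+o(1)}{n-1}.$$

The kernels at different steps need not be related in any way, and states may be arbitrarily rare.

### 4.2 Environments in which two episodes fail

Assumption 2.1 holds in the first example because $Z$ is bounded, and in the others by Hoeffding's inequality.

1. **Slow switching.** The state lies in $\{0,1\}$, equals the reward, and flips with probability $c/H$ at each step. Then $Z$ is uniformly bounded, so (C1) fails. Here $\gamma\sigma$ converges to a constant that grows without bound with $c$. Hence no fixed lower bound can replace $\gamma\sigma\to\infty$ in Theorem 4.1.
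2. **Two lanes.** The first step selects one of two absorbing states by a fair coin. All rewards are independent fair bits. Then (C1) holds but (C3) fails, so asymptotic normality alone does not suffice for any procedure.
3. **Many states.** The states $s_1,\dots,s_H$ are independent and uniform on $\mathcal S$, and rewards are independent fair bits. As $H\to\infty$, (C1) and (C3) hold, whereas (C2) holds if and only if $H/|\mathcal S|\to\infty$. If $|\mathcal S|=H$, the variance is stable, so $H/4$ estimates it locally uniformly, but MB fails. The bound on $|\mathcal S|$ in Corollary 3.1 therefore cannot be dropped.

## 5 Conclusions

The model-based bootstrap can be valid without an accurate model. It needs a Gaussian return whose variance is spread over many steps, and episodes that keep meeting while this variance accumulates. Two episodes then suffice. On bounded state spaces, no other method is locally uniformly consistent on a larger class of problems.

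Theorem 3.1 also covers off-policy statistics of the form $n^{-1}\sum_i\sum_hf_h(z_h^{(i)})$ with nonrandom bounded $f_h$, by treating $f_h$ as the reward under the behavior policy. An example is marginalized importance sampling with known ratios. It does not cover the off-policy Plug-in estimator, for which unvisited state–action pairs create a separate bias. We do not know whether Assumption 2.1 can be weakened to uniform integrability of $Z^2$.

## Appendix

### A.1 Basic facts

Put $M_h=\sum_{j<h}\Delta_j=\mathbb E[Z\mid z_0,\dots,z_{h-1}]$ and $W_{h,k}=M_k-M_h$. Let $Z_i$ be the standardized returns and $\bar Z$ their mean. Norms are taken under $\mathbb P$. After discarding finitely many problems, the Jensen and Cauchy–Schwarz inequalities give
$$\mathbb Ee^{\theta|W_{h,k}|/2}\le C\qquad\text{for all }h\le k. \tag{A.1}$$
So these variables and their conditional expectations have uniformly bounded moments of every order. For such variables and their products, convergence in probability implies convergence in every $L^p$.

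For $\mathbb Q\in\mathcal N_K$,
$$\mathbb E_{\mathbb Q}|X|\le\sqrt K\,\|X\|_2. \tag{A.2}$$
For functions of $n$ episodes the same holds with $K^n$ in place of $K$.

If the laws of $X$ and $Y$ are at Kolmogorov distance $\rho$, integrating tail probabilities gives, for all $A>0$,
$$|\mathbb EX^2-\mathbb EY^2|\le2\rho A^2+(\mathbb EX^4+\mathbb EY^4)/A^2. \tag{A.3}$$

Finally, reweighting a Markov law $\mathbb Q$ by a product $\prod_hm_h(z_h)$ of nonnegative factors, and normalizing, gives a Markov law. Its kernels are $\mathbb Q_h(dz\mid s)\,m_h(z)\,g_{h+1}(s')/g_h(s)$, where $g_h(s)=\mathbb E_{\mathbb Q}[\prod_{j\ge h}m_j\mid s_h=s]$. Every alternative constructed below has this form.

### A.2 Proof of Lemma 3.1

For $h=0,\dots,H-1$ in turn, and for each state $s$, permute uniformly at random the continuations $(z_h,\dots,z_{H-1})$ of the episodes that are in $s$ at step $h$. Each operation preserves the multisets. By the Markov property, it also preserves the joint law of the episodes.

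Given $\mathcal D$, the first shuffled episode chooses uniformly, at each step, among the observed transitions leaving its state. It thus has the law of $\xi^*$, which depends on $\mathcal D$ only through $\mathcal T$. This proves the identity of laws in part 1.

Given $\mathcal T$, the episodes are exchangeable and $\bar G$ is fixed. Hence $\mathbb E^*G^*=\bar G$ and
$$\operatorname{Var}^*G^*=\mathbb E[(G_1-\bar G)^2\mid\mathcal T]=\tfrac{n-1}n\,\mathbb E[\hat\sigma^2_{\rm BE}\mid\mathcal T].$$
With Jensen's inequality, this proves part 2.

Let $\mathcal T_{ij}\supseteq\mathcal T$ be generated by the multisets of episodes $i,j$ together with all the other episodes. The two-episode estimate from the pair $(i,j)$ is $\mathbb E[(G_i-G_j)^2/2\mid\mathcal T_{ij}]$. By exchangeability, its conditional expectation given $\mathcal T$ is $\hat\sigma_n^2$. Average over $\lfloor n/2\rfloor$ disjoint pairs and apply Jensen's inequality to obtain part 3. ∎

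### A.3 Meeting and forgetting

**Lemma A.1.** (C2) implies (C3). If $|\mathcal S|$ is bounded, (C1) and (C3) imply (C2).

*Proof.* Run two episodes independently, and let the second follow the first after their first meeting in $[h,k]$. For $0\le f\le1$ and $q(s)=\mathbb E[f(s_k)\mid s_h=s]$, this coupling gives $\mathbb E|q(s_h^{(1)})-q(s_h^{(2)})|\le\nu(h,k)$. By Jensen's inequality, $\alpha(h,k)\le\nu(h,k)$.

For the second claim, fix an integer $l$ and suppose $t_k-t_h\ge\tau$. By (C1), the window eventually contains $l$ times whose clock values are at least $\tau/(2l)$ apart. By the Markov property, the joint law of the states at these times differs in total variation from the product of its marginals by at most $|\mathcal S|$ times a sum of $l-1$ coefficients $\alpha$. This tends to zero by (C3).

Two independent draws from any law on $\mathcal S$ agree with probability at least $1/|\mathcal S|$. Thus $\nu(h,k)\le(1-1/|\mathcal S|)^l+o(1)$. Let $l\to\infty$. ∎

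**Lemma A.2.** Assume (C1) and (C3). Let $0=h_0<\dots<h_l=H$ satisfy $t_{h_i}\to\tau_i$, where $0=\tau_0<\dots<\tau_l=1$ are fixed. Then the increments $W_{h_{i-1},h_i}$ converge jointly, with all moments, to independent $N(0,\tau_i-\tau_{i-1})$ variables.

*Proof.* Let $(X_1,\dots,X_l)$ be a subsequential limit. Fix $i<l$ and a small $\tau>0$. Let $k$ be the first index with $t_k-t_{h_i}\ge\tau$. By (C1), $t_k-t_{h_i}\to\tau$.

Replacing $W_{h_i,h_{i+1}}$ by $W_{k,h_{i+1}}$ changes the joint characteristic function at a fixed argument by $O(\sqrt\tau)$. After this replacement, the Markov property shows that the function factorizes between the first $i$ coordinates and the rest, up to $O(\alpha(h_i,k))=o(1)$. Letting $\tau\to0$ for each $i$ shows that the $X_i$ are independent.

Their sum is normal. By Cramér's theorem, which states that independent summands of a normal variable are normal, each $X_i$ is normal. The bound (A.1) identifies the means and variances and gives convergence of moments. ∎

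### A.4 Consequences of stability

A *tube* on $[h,k]$ is an event $B=\{s_j\in B_j\text{ for all }h\le j\le k\}$, with sets $B_j\subseteq\mathcal S$. Define
$$c_h=\mathbb E[Z\mid s_h]=\mathbb E[M_h\mid s_h],\qquad p_h=\mathbb E[M_h^2\mid s_h],\qquad u_h=\mathbb E[W_{h,H}^2\mid s_h].$$

**Lemma A.3.** If the variance is stable, then (C1) and (C3) hold and $\max_h\|c_h\|_2\to0$. Moreover, take any windows with $t_k-t_h\to\tau>0$ and any tubes $B$ on them with $\liminf\mathbb P(B)>0$. Given $B$, the variable $W_{h,k}-\mathbb E[W_{h,k}\mid B]$ converges in law to $N(0,\tau)$.

*Proof.* All estimates below are uniform in $h$ and $k$. Put $w_0=\theta/4$.

*Step 1: single transitions.* Let $\mathbb Q\in\mathcal N_K$, and let $b=b(z_h)$ satisfy $|b|\le1$ and $\mathbb E_{\mathbb Q}b=0$. The laws $\mathbb Q_\pm=(1\pm b)\mathbb Q$ lie in $\mathcal N_{4K}$ and average to $\mathbb Q$. Therefore
$$(\mathbb E_{\mathbb Q}bZ)^2=\operatorname{Var}_{\mathbb Q}Z-\tfrac12(\operatorname{Var}_{\mathbb Q_+}Z+\operatorname{Var}_{\mathbb Q_-}Z)\le2\epsilon_{4K}.$$
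Take $b=(\zeta-\mathbb E_{\mathbb Q}\zeta)/2$, where $\zeta$ is the sign of $\mathbb E_{\mathbb Q}[Z\mid z_h]-\mathbb E_{\mathbb Q}Z$. This gives
$$\mathbb E_{\mathbb Q}\big|\mathbb E_{\mathbb Q}[Z\mid z_h]-\mathbb E_{\mathbb Q}Z\big|\le2\sqrt{2\epsilon_{4K}}. \tag{A.4}$$

For $\mathbb Q=\mathbb P$ we also have $\operatorname{Var}_{\mathbb Q_+}Z=1+\mathbb EbZ^2-(\mathbb EbZ)^2$, so $|\mathbb EbZ^2|\le3\epsilon_4$. The analogous choice of $b$ yields $\mathbb E|\mathbb E[Z^2\mid z_h]-1|\le6\epsilon_4$. By Jensen's inequality, both bounds remain true with $s_h$ or $s_{h+1}$ in place of $z_h$.

Now $\mathbb E[Z\mid z_h]=c_h+\Delta_h$ and $\mathbb E[Z^2\mid s_h]=p_h+u_h$. Hence, in every $L^p$,
$$c_h\to0,\qquad\Delta_h\to0,\qquad p_h+u_h\to1. \tag{A.5}$$

*Step 2: the remaining variance is deterministic.* Let $\lambda(w)=\log\mathbb E[e^{wW_{h,H}}\mid s_h]$ for $0\le w\le w_0$. Then $\lambda\ge0$, $\lambda'(0)=0$ and $\lambda''(0)=u_h$. By (A.1), the laws $\mathbb Q_w$ with density $e^{wW_{h,H}-\lambda(w)}$ lie in one fixed $\mathcal N_K$.

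They leave the law of $(z_0,\dots,z_{h-1})$ unchanged, so $\mathbb E_{\mathbb Q_w}[Z\mid s_h]=c_h+\lambda'(w)$. By (A.4) and (A.5),
$$\mathbb E|\lambda'(w)-\mathbb E\lambda'(w)|\to0 .$$
Since $\lambda'''(w)$ is a conditional third central moment, (A.2) gives $\mathbb E|\lambda'''(w)|\le8\mathbb E_{\mathbb Q_w}|W_{h,H}|^3\le C$. Taylor's formula then gives $\mathbb E|\lambda'(w)-wu_h|\le Cw^2$. Thus $\mathbb E|u_h-\mathbb Eu_h|\le2Cw+o(1)$ for each $w\in(0,w_0]$. Letting $w\to0$ and using (A.5), we obtain, in every $L^p$,
$$u_h-(1-t_h)\to0,\qquad p_h-t_h\to0. \tag{A.6}$$

*Step 3: stability within a window.* Write $W=W_{h,k}$. Let $\mathbb Q\in\mathcal N_K$ have a density that depends only on $(z_h,\dots,z_{k-1})$. Given these transitions, $\mathbb Q$ and $\mathbb P$ agree, and $M_h$ and $W_{k,H}$ are independent. The conditional mean of $Z$ is $c_h+W$, and its conditional variance is $p_h-c_h^2+u_k$. Hence
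$$\operatorname{Var}_{\mathbb Q}Z=\operatorname{Var}_{\mathbb Q}(c_h+W)+\mathbb E_{\mathbb Q}(p_h-c_h^2+u_k).$$
Stability, (A.2), (A.5) and (A.6) give, uniformly over these $\mathbb Q$,
$$\operatorname{Var}_{\mathbb Q}W=t_k-t_h+o(1). \tag{A.7}$$

*Step 4: normality.* Let $B$ be a tube with $\mathbb P(B)\ge\eta>0$. For $|w|\le w_0$, let $\mathbb Q_{B,w}$ have density proportional to $1_Be^{wW}$. By Cauchy–Schwarz, $\mathbb E1_Be^{wW}\ge\eta^2/\mathbb Ee^{-wW}$. So these laws lie in one fixed $\mathcal N_K$.

With $\psi_B(w)=\log\mathbb E[e^{wW}\mid B]$, equation (A.7) becomes
$$\psi_B''(w)=t_k-t_h+o(1)\qquad\text{uniformly for }|w|\le w_0. \tag{A.8}$$
Integrating twice shows that the centered conditional moment generating function tends to $e^{\tau w^2/2}$ near zero. This proves the claim about tubes. Taking $[h,k]=[0,H]$ and $B$ the whole space gives $Z\Rightarrow N(0,1)$. With (A.5), this proves (C1).

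*Step 5: forgetting.* We use a separation argument in the spirit of the decomposition–separation theorem for inhomogeneous chains (see Sonin, 1996).

Suppose (C3) fails. Along a subsequence there are constants $\tau,\eta>0$, windows with $t_k-t_h\ge\tau$, and functions $0\le f\le1$ such that
$$q_j(s)=\mathbb E[f(s_k)\mid s_j=s]-\mathbb Ef(s_k)$$
satisfies $\mathbb E|q_h(s_h)|\ge2\eta$. Let $B^+$ and $B^-$ be the tubes with sets $B_j^\pm=\{s:\pm q_j(s)>0\}$.

The process $q_j(s_j)$, $h\le j\le k$, is a mean-zero martingale bounded by one. Stop it when it first becomes nonpositive, or at $k$. Optional stopping on the event $\{q_h(s_h)>0\}$ gives $\mathbb P(B^+)\ge\mathbb E[q_h(s_h)^+]\ge\eta$. Likewise, $\mathbb P(B^-)\ge\eta$.

The two tubes are disjoint at every step. It follows that the mixture $\frac12(\mathbb Q_{B^+,w}+\mathbb Q_{B^-,0})$ is Markov, because its density is a function of $s_h$ times
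$$\prod_{j=h}^{k-1}\Big(e^{w\Delta_j}1\{s_j\in B_j^+,\,s_{j+1}\in B_{j+1}^+\}+1\{s_j\in B_j^-,\,s_{j+1}\in B_{j+1}^-\}\Big).$$
Apply (A.7) to the mixture and to its two components. The variance of the mixture exceeds their average variance by $\{\psi_{B^+}'(w)-\psi_{B^-}'(0)\}^2/4$. Hence $\psi_{B^+}'(w)-\psi_{B^-}'(0)\to0$ for both $w=0$ and $w=w_0$. But (A.8) gives $\psi'_{B^+}(w_0)-\psi'_{B^+}(0)\ge w_0\tau+o(1)$, a contradiction. ∎

### A.5 Proof of Theorem 3.1

Statement 3 implies statement 2. To obtain statement 1 from statement 2, apply (A.3) to the conditional law of $\varepsilon^*/\sigma$ and the law of $\bar Z$. Their second moments are $\hat\sigma_n^2/(n\sigma^2)$ and $1/n$. The conditional fourth moment has bounded expectation by Lemma 3.1.

**Statement 1 implies statement 4.** By Lemma 3.1, $\hat\sigma_n^2/\sigma^2$ has bounded moments, so it tends to one in $L^2$. The estimator $\hat\sigma_n^2$ is unbiased under every Markov law. Hence (A.2) gives
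$$\epsilon_K\le K^{n/2}\|\hat\sigma_n^2/\sigma^2-1\|_2\to0 .$$
The variance is stable, and Lemma A.3 gives (C1).

Suppose (C2) fails. Along a subsequence there are windows with $t_k-t_h\to\tau>0$ and $\nu(h,k)\ge\nu_0>0$. Call an episode *isolated* if it meets no other episode in $[h,k]$. Let $W_i$ be the value of $W_{h,k}$ in episode $i$, and let $\bar W$ be the mean of these values. Define
$$E=\{\text{some isolated episode }i\text{ has }|W_i-\bar W|\ge2\sqrt n\}.$$
This event is $\mathcal T$-measurable. Indeed, $\bar W$ is determined by the multisets, and the isolated pieces are the chains of transitions through states that each have exactly one occupant.

We first show that $\liminf\mathbb P(E)>0$. Conditioning on episode 1 and using Jensen's inequality, that episode is isolated with probability at least $\nu_0^{n-1}=:2\eta$.

Now condition on the other episodes instead. Isolation of episode 1 becomes a tube $B$, and $\mathbb P(B)\ge\eta$ holds with probability at least $\eta$. By Chebyshev's inequality, with probability at least $\eta/2$ we have both $\mathbb P(B)\ge\eta$ and
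$$\Big|\frac1{n-1}\sum_{i\ge2}W_i\Big|\le\sqrt{2/\eta}.$$
For every such tube, $|\mathbb E[W_1\mid B]|\le\eta^{-1/2}$. Lemma A.3 applies to any sequence of these tubes. So $\mathbb P(W_1>\sqrt{2/\eta}+4\sqrt n\mid B)$ is eventually bounded below, uniformly in $B$. When all these events occur, $W_1-\bar W\ge2\sqrt n$. This proves the claim.

Let $S^2(x)$ denote the sample variance of $x\in\mathbb R^n$. Since $E\in\mathcal T$, Lemma 3.1 gives
$$\mathbb E[S^2(Z_1,\dots,Z_n)1_E]=\mathbb E[(\hat\sigma_n^2/\sigma^2)1_E]=\mathbb P(E)+o(1).$$
The event $E$ is also determined by the labelled transitions in the window. Given these, $Z_i$ has mean $c_h(s_h^{(i)})+W_i$. Convexity of $S^2$ and $\|c_h\|_2\to0$ give
$$\mathbb E[S^2(Z_1,\dots,Z_n)1_E]\ge\mathbb E[S^2(W_1,\dots,W_n)1_E]-o(1)\ge4\mathbb P(E)-o(1).$$
This contradicts $\liminf\mathbb P(E)>0$, so (C2) holds.

**Statement 4 implies statement 3.** By Lemma A.1, Lemma A.2 applies.

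*Step 1: two episodes.* Cut $[0,H]$ into segments at the times when the two episodes meet. Let $D_j$ be the sum of $\Delta_h^{(1)}-\Delta_h^{(2)}$ over the transitions in segment $j$. The cuts, and the unordered pair of pieces on each segment, are $\mathcal T$-measurable. The shuffle in Section A.2 shows that, given $\mathcal T$, the pieces are assigned to the two episodes by independent fair coins. Consequently,
$$\frac{\hat\sigma_2^2}{\sigma^2}=\frac12\sum_jD_j^2,\qquad 
\mathbb E[e^{\mathrm iu(Z_1-Z_2)}\mid\mathcal T]=\prod_j\cos(uD_j). \tag{A.9}$$

Fix $J\ge2$. By (C1), we can choose $0=h_0<\dots<h_J=H$ with $t_{h_i}\to i/J$. By (C2), with probability tending to one the episodes meet in every $[h_{i-1},h_i]$. On that event every segment lies in some $[h_{i-1},h_{i+1}]$.

Let $X_i$ be the difference between the two episodes' values of $W_{h_{i-1},h_{i+1}}$. Given $\mathcal T$, it is a sum of fixed coefficients with independent fair signs. The coefficients include $|D_j|$ for each segment inside this window. Such a sum is at least as large in absolute value as its largest coefficient with probability at least $1/2$. Also $X_i\Rightarrow N(0,4/J)$ by Lemma A.2. Hence, for $x>0$,
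$$\limsup\mathbb P\big(\max_j|D_j|>x\big)\le2J\,\mathbb P\big(|N(0,4/J)|>x\big).$$
Letting $J\to\infty$ gives $\max_j|D_j|\xrightarrow{p}0$.

Put $T=\sum_jD_j^2$, so that $\mathbb ET=2$. The product in (A.9) differs from $e^{-u^2T/2}$ by at most $u^4T\max_jD_j^2=o_p(1)$. Its expectation tends to $e^{-u^2}$ by (C1). Therefore $\mathbb Ee^{-u^2T/2}\to e^{-u^2}$ for all $u$, and $T\xrightarrow{p}2$ by the continuity theorem for Laplace transforms. We conclude that
$$\hat\sigma_2^2/\sigma^2\to1\ \text{ in }L^2,\qquad \mathbb E[e^{\mathrm iu(Z_1-Z_2)}\mid\mathcal T]\to e^{-u^2}\ \text{ in }L^1. \tag{A.10}$$
Part 3 of Lemma 3.1 now gives the variance assertion, uniformly in $n$.

*Step 2: any fixed $n$.* For $y\in\mathbb R^n$, let $\varphi(y)=\mathbb E[\exp(\mathrm i\sum_ly_lZ_l)\mid\mathcal T]$. Let $y'$ be obtained by replacing $y_i$ and $y_j$ by their average. Then
$$\sum_ly_lZ_l=\sum_ly'_lZ_l+\tfrac12(y_i-y_j)(Z_i-Z_j),$$
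and the first sum on the right is $\mathcal T_{ij}$-measurable. Conditioning on $\mathcal T_{ij}$ and using (A.10) gives
$$\varphi(y)=e^{-(y_i-y_j)^2/4}\varphi(y')+o_{L^1}(1)=e^{-(|y|^2-|y'|^2)/2}\varphi(y')+o_{L^1}(1).$$

Suppose the coordinates of $y$ sum to zero. Averaging the largest and smallest coordinates then gives $|y'|^2\le(1-\frac1{2n})|y|^2$. Also $\mathbb E|\varphi(y')-1|\le|y'|$. Iterate a fixed number of times, pass to the limit, and then let the number of iterations grow. This yields $\varphi(y)\to e^{-|y|^2/2}$ in $L^1$.

Choose $y$ so that $\sum_ly_lZ_l=u(Z_1-\bar Z)$. By Lemma 3.1,
$$\mathbb E^*e^{\mathrm iu(G^*-\bar G)/\sigma}\xrightarrow{p}e^{-(1-1/n)u^2/2}\qquad\text{for every }u. \tag{A.11}$$
Thus the conditional law of $\varepsilon^*/\sigma$ converges weakly in probability to $N(0,1/n)$. By (C1), this is also the limit of $\bar Z$. The limit is continuous, so $\rho_n\xrightarrow{p}0$.

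*Step 3: uniformity.* Every sequence of sample sizes has a subsequence that is constant or tends to infinity. Step 2 covers the first case. In the second, apply the Berry–Esseen theorem to $\bar G$ and, conditionally, to $\varepsilon^*$. We have $\hat\sigma_n^2/\sigma^2\xrightarrow{p}1$, and $\mathbb E^*|G^*-\bar G|^3/\sigma^3$ has expectation $\mathbb E|Z_1-\bar Z|^3\le C$. So again $\rho_n\xrightarrow{p}0$. Since $\rho_n\le1$, it follows that $\sup_n\mathbb E\rho_n\to0$. ∎

### A.6 Proof of Theorem 3.2

**Part 1.** Take any sequence $\mathbb Q\in\mathcal N_K$. By (A.2), an event of vanishing probability under $\mathbb P^n$ has vanishing probability under $\mathbb Q^n$. Under $\mathbb Q^n$, the estimator is therefore consistent for both the $\mathbb P$-estimand and the $\mathbb Q$-estimand.

For the variance, this gives $\operatorname{Var}_{\mathbb Q}Z\to1$. For the distribution, the two centered laws of $\bar Z$ have Kolmogorov distance tending to zero, and (A.2) and (A.3) give the same conclusion. As the sequence was arbitrary, $\epsilon_K\to0$.

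**Part 2.** Necessity is contained in Lemma A.3. For sufficiency, assume (C1) and (C3), and take any sequence $\mathbb Q\in\mathcal N_K$. Let $\kappa_h$ be the $\mathbb Q$-expected Kullback–Leibler divergence of the step-$h$ kernel of $\mathbb Q$ from that of $\mathbb P$. The chain rule and Jensen's inequality give
$$\sum_h\kappa_h=\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\log K.$$

Fix integers $J$ and $L$. Divide the horizon into $J$ consecutive groups of $L$ windows, each window having limiting clock length $1/(JL)$. In each group choose a window on which $\sum\kappa_h\le(\log K)/L$, and call it a *gap*. By passing to subsequences, we may assume the same choices are made throughout.

The gaps separate $J+1$ blocks, possibly empty, each of limiting clock length at most $2/J$. Let $X_0,\dots,X_J$ be the sums of $\Delta_h$ over these blocks. Lemma A.2 and (A.2) give
$$\mathbb E_{\mathbb Q}\Big(Z-\sum_iX_i\Big)^2\le\frac{\sqrt{3K}}L+o(1),\qquad
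\Big|\mathbb E_{\mathbb Q}\sum_iX_i^2-\Big(1-\frac1L\Big)\Big|\le2\sqrt{K/J}+o(1).$$
The second bound uses $\operatorname{Var}\sum_iX_i^2\le4/J+o(1)$. The $X_i$ are orthogonal under $\mathbb P$, so Bessel's inequality, applied to $d\mathbb Q/d\mathbb P$, gives
$$\sum_i(\mathbb E_{\mathbb Q}X_i)^2\le2K/J+o(1).$$

It remains to bound the covariances. For $i<j$, let $[h,k]$ be a gap between blocks $i$ and $j$, and put $f(s_k)=\mathbb E_{\mathbb Q}[X_j\mid s_k]$. The Markov property gives $\operatorname{Cov}_{\mathbb Q}(X_i,X_j)=\operatorname{Cov}_{\mathbb Q}(X_i,f(s_k))$. Let $f_A$ be $f$ clipped to $[-A,A]$. Since all $\mathbb Q$-moments are bounded, replacing $f$ by $f_A$ costs $O(1/A)$. We may then replace $f_A(s_k)$ by $g_{\mathbb Q}(s_h)=\mathbb E_{\mathbb Q}[f_A(s_k)\mid s_h]$ at no cost.

Define $g_{\mathbb P}(s_h)=\mathbb E[f_A(s_k)\mid s_h]$. Pinsker's inequality and the chain rule on the gap give
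$$\mathbb E_{\mathbb Q}(g_{\mathbb Q}-g_{\mathbb P})^2\le2A^2(\log K)/L.$$
By (C3) and (A.2), $\operatorname{Var}_{\mathbb Q}g_{\mathbb P}\to0$. Taking $A=L^{1/4}$ gives $|\operatorname{Cov}_{\mathbb Q}(X_i,X_j)|\le CL^{-1/4}+o(1)$.

Combining these bounds,
$$\limsup|\operatorname{Var}_{\mathbb Q}Z-1|\le C\big(J^{-1/2}+J^2L^{-1/4}\big),$$
with $C$ independent of $J$ and $L$. Let $L\to\infty$ and then $J\to\infty$. ∎

### A.7 Proofs of the corollaries

**Corollary 3.1.** If the variance is not stable, Theorem 3.2 gives the second case. If it is stable, Theorem 3.2 and Lemma A.1 give (C1) and (C2). Then $\hat\sigma_n^2$ is consistent under $\mathbb P$ by Theorem 3.1.

By (A.2) and stability, $\hat\sigma_n^2$ is also consistent under every sequence $\mathbb Q\in\mathcal N_K$. Such a sequence satisfies Assumption 2.1 with $\theta/3$, again by (A.2) and stability. Theorem 3.1, applied to $\mathbb Q$, gives distributional consistency. ∎

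**Corollary 3.2.** The proof of Theorem 3.1 shows that $\sqrt n\,\bar Z\Rightarrow N(0,1)$ and $\sqrt n\,q_p/\sigma\xrightarrow{p}\Phi^{-1}(p)$. This gives the coverage and the length. With $n$ regenerated trajectories, (A.11) multiplies the limiting quantiles by $\sqrt{1-1/n}$. ∎

### A.8 Proof of Theorem 4.1

**Part 1.** The normal limit is a version of Dobrushin's theorem, and we follow the martingale approach of Sethuraman and Varadhan (2005). Put $\eta=2/(\gamma\sigma)\to0$, and assume $\eta\le1$.

Trajectories from any two states at step $h$ can be coupled to coalesce with probability at least $\gamma$ per step. Their returns then differ by at most $1/\gamma$ in $L^1$ and $\sqrt2/\gamma$ in $L^2$. Hence $V_h$ has oscillation at most $1/\gamma$, $|\Delta_h|\le\eta$, and $\sqrt{u_h}$ has oscillation at most $\eta$. Since $\mathbb Eu_h\le1$, the function $u_h$ is at most $4$ and has oscillation at most $3\eta$.

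Let $e_h=\mathbb E[\Delta_h^2\mid s_h]$ and $U=\sum_he_h$. Then $\mathbb EU=1$, and the conditional expectation of $\sum_{j\ge h}e_j$ given the past is $u_h$. Therefore
$$\operatorname{Var}U\le2\sum_h\operatorname{Cov}(e_h,u_h)\le6\eta .$$
The martingale has uniformly vanishing increments, and its conditional variances sum to $1+o_p(1)$. The martingale central limit theorem gives (C1).

Expanding $U^m$ and conditioning successively gives $\mathbb EU^m\le m!\,4^m$. Let $|w|<1/4$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{2wZ-4w^2U}\le1$. By Cauchy–Schwarz,
$$\mathbb Ee^{wZ}\le(\mathbb Ee^{4w^2U})^{1/2}\le(1-16w^2)^{-1/2}.$$
This verifies Assumption 2.1.

The variable $\sigma W_{h,k}=\sum_{h\le j<k}r_j+V_k(s_k)-V_h(s_h)$ has mean zero and range at most $k-h+2/\gamma$. If $t_k-t_h\ge\tau$, it follows that $\gamma(k-h)\ge\gamma\sigma\sqrt\tau-2\to\infty$. Since $\alpha(h,k)\le(1-\gamma)^{k-h}$, (C3) holds. Lemma A.1 gives (C2).

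**Part 2.** Take $n=2$. Let $Y_h=\sigma^2D_j^2/2$ if a segment $j$ starts at $h$, and $Y_h=0$ otherwise. By (A.9), $\hat\sigma_2^2=\sum_hY_h$. The value functions cancel at the ends of a segment, so $Y_h\le\ell_h^2$, where $\ell_h$ is the time from $h$ to the next cut or to $H$.

From any pair of states, the episodes meet at the next step with probability at least $\gamma^2/|\mathcal S|$. Indeed, any two rows $p,q$ satisfy
$$\sum_sp(s)q(s)\ge\sum_s\min\{p(s),q(s)\}^2\ge\gamma^2/|\mathcal S| .$$
Thus $\ell_h$ has a uniform geometric tail given the past.

In $\operatorname{Cov}(Y_h,Y_{h+m})$, replace $Y_h$ by $Y_h1\{\ell_h\le m/2\}$. By Cauchy–Schwarz, the error is exponentially small in $m$. The truncated variable is determined by time $h+\lfloor m/2\rfloor$. The conditional mean of $Y_{h+m}$ at time $h+m$ is a bounded function of the two current states. The conditional law of those states, given the past at time $h+\lfloor m/2\rfloor$, varies by at most $2(1-\gamma)^{m/2}$ in total variation.

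The covariances therefore decay exponentially, and $\operatorname{Var}\hat\sigma_2^2\le CH$. Part 3 of Lemma 3.1 and $\sigma^2\ge cH$ give the MB bound.

For BE, the formula for the variance of a sample variance gives
$$\mathbb E(\hat\sigma^2_{\rm BE}/\sigma^2-1)^2=\frac2{n-1}+\frac{\mathbb EZ^4-3}n,$$
and $\mathbb EZ^4\to3$ by part 1. ∎
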